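# Optimal differential approximation exponents for MAX SAT and MIN SAT

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that, unless **P** = **NP**, MAX SAT with $m$ clauses cannot be approximated within differential ratio $m^{-1+\epsilon}$ for any $\epsilon>0$. The exponent is optimal; the bound of Escoffier and Paschos excluded only constant ratios. We also determine how the exponent depends on the clause size. Let $k=k(m)\ge(\log\log m)^9$ be efficiently computable, with $k/\log_2 m\to\alpha\in[0,1]$. Assuming **P** ≠ **NP**, the optimal exponent is $(1+\alpha)/2$ for MAX $k$SAT and MIN $k$SAT, and $\min\{1/2,1-\alpha\}$ for MAX E$k$SAT. All algorithms and reductions are deterministic.

## 1 Introduction and preliminaries

This paper concerns the differential approximability of optimal satisfiability. An instance of MAX SAT or MIN SAT is a set of $m$ distinct unweighted clauses, and the value $v(x)$ of an assignment $x$ is the number of clauses it satisfies. MAX DNF and MIN DNF are defined likewise with *cubes*, that is, conjunctions of literals. The prefix $k$ restricts the instances to clauses or cubes on at most $k$ variables, and E$k$ to exactly $k$ variables. We allow $k$ to depend on $m$. Logarithms are in base 2.

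Let $\mathrm{opt}$ and $\omega$ be the best and worst values of an instance. The *differential ratio* of $x$ is
$$\delta(x)=\frac{|v(x)-\omega|}{|\mathrm{opt}-\omega|},$$
with $\delta(x)=1$ if $\mathrm{opt}=\omega$. An *affine reduction* maps the solutions of the new instance onto those of the old one and changes values by an affine map that respects the direction of optimization. It therefore preserves $\delta$.

We say that a problem *has exponent* $\theta$ if some polynomial time algorithm guarantees ratio $m^{-\theta-o(1)}$ and if, unless **P** = **NP**, none guarantees $m^{-\theta+\epsilon}$ for a fixed $\epsilon>0$. An integer function $k(m)$ is *admissible of rate* $\alpha$ if it is computable in time polynomial in $m$, is at least $(\log\log m)^9$ for large $m$, and satisfies $\min\{1,k(m)/\log m\}\to\alpha$.

The differential study of these problems began with Bazgan and Paschos [3], who excluded ratio $m^{-1+\epsilon}$ for MIN SAT unless **NP** = **co-RP**. For MAX SAT, Escoffier and Paschos [8] obtained ratio $4.34/(m+4.34)$ and proved that no constant ratio is achievable unless **P** = **NP**, that is, MAX SAT ∉ **DAPX**. For MAX E$k$SAT they obtained ratio $2^k/(m+2^k)$ and an inapproximability bound of order $1/k$. Constant ratios are known for $k\le3$, through Nesterov's semidefinite rounding [14]; see Culus and Toulouse [4].

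The closest other work is that of Håstad and Venkatesh [12], who measure gains from the mean value rather than from the worst one. Their algorithm yields differential ratio $\Omega_k(m^{-1/2})$ for fixed $k$. They also prove, by a randomized reduction, hardness $m^{1/2-\epsilon}$ in their measure for linear equations of unbounded length. Hardness in that measure does not in general imply differential hardness, since the mean may be far better than the worst value.

| Problem | Ratio achieved | Ratio excluded unless **P** = **NP** |
|---|---|---|
| MAX SAT, MIN SAT | $\min\{1,c/m\}$, any constant $c$ | $m^{-1+\epsilon}$ |
| MAX $k$SAT, MIN $k$SAT | $1/(1+\min\{m,\sqrt{2^km}\})$ | $m^{-(1+\alpha)/2+\epsilon}$ |
| MAX E$k$SAT | $1/(1+\min\{\sqrt m,m/2^k\})$ | $m^{-\min\{1/2,1-\alpha\}+\epsilon}$ |

Table 1: Main results. The algorithms work for all $k$. The last two hardness bounds are for admissible $k$ of rate $\alpha$.

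Our results are collected in Table 1, where the two exponents in each line agree (Theorem 1 and Corollary 2). In particular, the exponent is $1/2$ throughout the range from $(\log\log m)^9$ to $o(\log m)$. For MAX $k$SAT it then grows linearly and reaches 1 at $k=\log m$. For fixed $k\ge5$ we also improve the bounds of [8] (Proposition 9), but we do not determine the exponent there.

Three longer proofs are given in full in the appendices.

## 2 Affine reductions

We identify clauses and cubes with their $0/1$ indicator functions. A *signed sum of $M$ cubes* is an expression $\sum_{j=1}^M\pm D_j$, where the cubes $D_j$ may repeat or be empty.

**Proposition 1.** *Let $f$ be a signed sum of $M$ cubes of size at most $w$, where $w\ge1$. Using additional variables, one can construct a set of distinct clauses whose value is $f$ plus a constant, in either of the following forms:*

*(a) an even number, at most $2wM$, of clauses of size at most $w+1$;*

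*(b) for any $k>w$, at most $2^kM$ clauses of size exactly $k$.*

*The running time is polynomial in the input size and the stated bound.*

**Proof.** Discard constant cubes. For $D=\ell_1\wedge\dots\wedge\ell_r$ we have
$$-D=(\bar\ell_1\vee\dots\vee\bar\ell_r)-1,\qquad D=\sum_{i=1}^r(\bar\ell_1\vee\dots\vee\bar\ell_{i-1}\vee\ell_i)-(r-1).$$
Indeed, the $i$th clause of the sum fails exactly when $\ell_i$ is the first false literal of $D$.

Give each resulting clause $C$ its own $p\ge1$ new variables, and replace it by its $2^p$ extensions with one literal on each of them. The extensions have total value $C+2^p-1$, and all clauses are now distinct. Take $p=1$ for (a). Take $p=k-|C|$ for (b); each cube then produces at most $\sum_{i\ge1}2^{k-i}\le2^k$ clauses. ∎

Complementing each clause turns MAX SAT into MIN DNF and MIN SAT into MAX DNF, and preserves $m$ and all sizes [3]. Maximization and minimization were shown equivalent for fixed $k$ in [8]. That restriction can be removed.

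**Corollary 1.** MAX SAT, MIN SAT, MAX DNF *and* MIN DNF *are affine equivalent.*

**Proof.** Apply Proposition 1(a) to $m-v$, which is a sum of $m$ cubes. ∎

Together with [3], this already gives polynomial hardness for MAX SAT under the assumption made there. Most of the work below goes into controlling the clause size while assuming only **P** ≠ **NP**.

## 3 Positive results

Let $P$ be a polynomial of constant degree. Then $P(v)$ is a linear combination of polynomially many cubes, so its expectation under any partial assignment can be computed in polynomial time. The method of conditional expectations thus finds $x$ with $P(v(x))\ge\mathbb E\,P(v)$.

We combine this with a second moment bound of the kind used in [2, 12]. Working with the worst value avoids any further loss in $k$.

**Proposition 2.** *The ratios in the last two lines of Table 1 are achievable in polynomial time, with $k$ part of the input.*

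**Proof.** We treat maximization; minimization is symmetric. Let $\mu$ and $\sigma^2$ be the mean and variance of $v$, and put $\Delta=|\mathrm{opt}-\mu|$. We may assume $\sigma>0$.

Find $x_0$ with $v(x_0)\ge\mu$ and $x_1$ with $|v(x_1)-\mu|\ge\sigma$. Return the better of the two, $x$. Either $v(x)\ge\mu+\sigma$ or $\omega\le\mu-\sigma$. Since values are integers,
$$v(x)-\omega\ge\max\{1,\sigma\},\qquad \mathrm{opt}-v(x)\le\Delta.$$
Every Fourier coefficient of $v$ is an integer multiple of $2^{-k}$. Hence
$$\Delta\le\sum_{S\ne\emptyset}|\hat v(S)|\le2^k\sum_{S\ne\emptyset}\hat v(S)^2=2^k\sigma^2.$$
It follows that $\delta(x)\ge1/(1+\min\{\Delta,\sqrt{2^k\Delta}\})$. We always have $\Delta\le m$, and for MAX E$k$SAT we have $\Delta\le m/2^k$. ∎

**Proposition 3.** *For each fixed integer $c\ge1$,* MAX SAT *and* MIN SAT *are approximable within differential ratio $\min\{1,c/m\}$.*

**Proof.** Consider maximization, with a current assignment of value $v_0$. Applying the method to $\prod_{i=0}^{c-1}(v-v_0+i)^2$ finds an assignment with value outside $\{v_0-c+1,\dots,v_0\}$, if there is one. If there is none, $v_0$ is optimal. If the value found is smaller, then $v_0-\omega\ge c$. If it is larger, restart from the new assignment; this happens at most $m$ times. ∎

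## 4 Inapproximability

From now on, $n$ is the size of a 3SAT formula and is assumed large. A gap in the optimum alone says little about differential ratios, so our reductions also bound the worst value.

**Definition 1.** An *$(M,w,G)$-gap reduction* maps a 3SAT formula, in polynomial time, to a rational $B\ge1$ and a signed sum $f$ of at most $M$ cubes of size at most $w$, such that:

1. $f\ge0$ on every assignment;
2. if the formula is unsatisfiable, then $\max f\le B$;
3. if it is satisfiable, then $\max f\ge GB$.

Multiplying the outputs of two gap reductions, on disjoint variables, gives an $(MM',w+w',GG')$-gap reduction.

**Lemma 1.** *Let $f$ come from an $(M,w,G)$-gap reduction, and let $e$ be any function with values in $[0,1]$. An assignment $x$ of differential ratio $\delta>2/G$ for maximizing $f+e$ satisfies $f(x)>B$ if and only if the formula is satisfiable.*

**Proof.** Since $f+e\ge0$, we have $f(x)+e(x)\ge\delta\max f$. For a satisfiable formula this gives $f(x)>2B-1\ge B$. Otherwise $f(x)\le B$. ∎

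We construct two gap reductions. The first has $G\approx M\approx2^w$. The second has $G\approx\sqrt M$ and very small $w$.

### 4.1 Conjunctions

Zuckerman [16] derandomized the repetition of a verifier using an almost optimal number of coins. We need the number of repetitions to be almost optimal as well, since it determines the clause size. Appendix A derives the following from his extractor.

**Proposition 4.** *Fix positive integers $\kappa,s$. Given $r,t$ with $L=\kappa t\ge2r$ and $L$ large enough, one can construct in time $2^{O(L)}$ a list of $2^{sL}$ tuples in $(\{0,1\}^r)^{st}$ with the following property. For every $S\subseteq\{0,1\}^r$ of density at most $2^{-\kappa-1}$, at most $2^{3L}$ of the tuples have all their entries in $S$.*

**Proposition 5.** *For every $\epsilon>0$ and every sufficiently large constant $a$, there is an $(n^a,\ a\log n,\ n^{(1-\epsilon)a})$-gap reduction.*

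**Proof.** For each fixed $p$, Håstad and Khot [11] give a nonadaptive verifier for 3SAT that uses $r=O(\log n)$ coins, reads $q=p^2+4p$ bits, has perfect completeness, and has soundness at most $2^{1-p^2}$. Put $\kappa=p^2-2$, and choose $p,s$ such that
$$\frac{(s-3)\kappa}{qs+3\kappa}>1-\epsilon.$$
We may take $a$ rational. Put $t=\lfloor a\log n/(qs+3\kappa)\rfloor$. For large $a$ we have $L=\kappa t\ge2r$, so Proposition 4 applies.

Let $f(x)$ count the tuples all of whose entries, used as coins, make the verifier accept the proof $x$. Listing the accepting patterns of each tuple writes $f$ as a sum of satisfiable cubes of size at most $w=qst\le a\log n$. Put $B=2^{3L}$. A satisfiable formula gives $\max f=2^{sL}$, and an unsatisfiable one gives $\max f\le B$.

Each cube has mean at least $2^{-w}$. For an unsatisfiable formula there are therefore at most $2^wB\le n^a$ cubes. If we find more than $2^wB$, the formula is satisfiable, and we output $2^{sL}\le2^w$ empty cubes instead. Finally, $G=2^{(s-3)L}\ge n^{(1-\epsilon)a}$. ∎

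### 4.2 Short parities

Put
$$J=\lceil\log\log n\rceil,\qquad \ell=\lceil(\log n)/J^4\rceil,\qquad Q=2^\ell,\qquad \mathbb F=\mathrm{GF}(Q).$$
Verifiers with very small error and $(\log\log n)^{O(1)}$ queries are due to Dinur, Harsha and Kindler [6], building on [5]. To reach exponent $1/2$ we need one whose tests are linear. Appendix B constructs it by adapting their recursion.

**Proposition 6.** *There is an absolute constant $\gamma>0$ such that, with $\lambda=2^{-\lfloor\gamma\ell\rfloor}$, the following holds for every $\epsilon>0$. 3SAT has a nonadaptive polynomial time verifier that uses $O(\log n)$ coins, reads $O(J^4)$ symbols of a proof over $\mathbb F$, and checks $O(J)$ affine equations on them. For a satisfiable formula, some proof is accepted with probability at least $\lambda^\epsilon$. For an unsatisfiable formula, every proof is accepted with probability at most $\lambda$.*

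We pass to Boolean variables through Hadamard codes, decoded by Fourier sampling as in [10]. Let $\chi(z)=(-1)^{\mathrm{Tr}\,z}$, where $\mathrm{Tr}$ is the trace from $\mathbb F$ to $\mathrm{GF}(2)$. For each proof position $i$, introduce variables $A_i(z)\in\{\pm1\}$, $z\in\mathbb F$, and put $\hat A_i(a)=\mathbb E_zA_i(z)\chi(az)$.

By Parseval's identity, an assignment defines a random proof $\pi$ with independent symbols and $\Pr[\pi_i=a]=\hat A_i(a)^2$. Any fixed proof is obtained by setting $A_i(z)=\chi(\pi_iz)$. Moreover,
$$\mathbb E_zA_i(z)A_i(z+\xi)=\mathbb E_\pi\chi(\xi\pi_i).\tag{1}$$

**Proposition 7.** *For every $\epsilon>0$, one can compute in polynomial time signed monomials $g_u$, $u\in\{0,1\}^r$, of degree $O(J^4)$ in $\pm1$ variables, where $r=O(\log n)$, with the following property. If the formula is satisfiable, then $\mathbb E_ug_u(x)\ge\lambda^\epsilon$ for some $x$. Otherwise $0\le\mathbb E_ug_u(x)\le\lambda$ for all $x$.*

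**Proof.** Draw the coins of the verifier of Proposition 6, and a uniformly random $\mathbb F$-linear combination of its equations. Write this combination as $\xi_0+\sum_i\xi_i\pi_i=0$, over the distinct positions read. Draw independent uniform $z_i\in\mathbb F$ and output
$$\chi(\xi_0)\prod_iA_i(z_i)A_i(z_i+\xi_i).$$
This uses $O(\log n+J^4\ell)=O(\log n)$ coins.

By (1), the mean over the $z_i$ is $\mathbb E_\pi\chi(\xi_0+\sum_i\xi_i\pi_i)$. For fixed $\pi$, averaging over the combination gives 1 if all the equations hold and 0 otherwise. The overall mean is thus the acceptance probability of the random proof $\pi$. ∎

Appendix C amplifies this gap with a simplified form of Ta-Shma's wide replacement walk [15], and squares the result to make it nonnegative.

**Proposition 8.** *For every $\epsilon>0$ and every sufficiently large constant $b$, there is an $(n^b,\ O((\log\log n)^8),\ n^{(1/2-\epsilon)b})$-gap reduction.*

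### 4.3 The optimal exponents

**Theorem 1.** *Let $k$ be admissible of rate $\alpha$.*

1. MAX $k$SAT, MIN $k$SAT, MAX $k$DNF *and* MIN $k$DNF *have exponent $\theta=(1+\alpha)/2$.*
2. MAX E$k$SAT *and* MIN E$k$DNF *have exponent $\theta=\min\{1/2,1-\alpha\}$.*

**Proof.** By complementation it suffices to treat the SAT problems. The algorithms are those of Proposition 2. In part 2 we may assume $\alpha<1$, since ratios above 1 are impossible.

Fix a small $\epsilon>0$ and a large integer $A$. Put $m=2n^A$ and $k=k(m)$. Define $a,b\ge0$ by
$$\begin{array}{lll}
\text{part 1:}&a=(1-\epsilon)\alpha A,&a+b=(1-\epsilon)A;\\
\text{part 2:}&a=(1-\epsilon)\min\{\alpha,1-\alpha\}A,\quad&a+b=(1-\epsilon)(1-\alpha)A.
\end{array}$$
In both cases $a+b/2=(1-\epsilon)\theta A$.

Multiply the reductions of Propositions 5 and 8, omitting a factor whose parameter is zero. This is possible for $A$ large enough, and gives a function $f$ with
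$$M=n^{a+b},\qquad w=a\log n+O((\log\log n)^8),\qquad G\ge n^{(\theta-2\epsilon)A}.$$
For large $n$ we have $w+1\le k$. If $\alpha>0$, this follows from $k\ge(\alpha-o(1))A\log n$. If $\alpha=0$, it follows from $a=0$ and $k\ge(\log\log m)^9$.

For part 1, apply Proposition 1(a) to $f$ for maximization, or to $-f$ for minimization. We get an even number of clauses, at most $2wM\le m$. Add pairs $(y),(\bar y)$ on new variables until there are exactly $m$ clauses. This changes the value by a constant.

For part 2, Proposition 1(b) gives at most
$$2^kM=n^{(1-\epsilon(1-\alpha)+o(1))A}\le m$$
clauses. Reach exactly $m$ by adding blocks, each consisting of all $2^k$ clauses on $k$ new variables, and at most one incomplete block. A complete block has constant value, and an incomplete one has at most one false clause. The value of the instance is thus a constant plus $f+e$, with $e\in\{0,1\}$.

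In both cases $m^{-\theta+3\epsilon}>2/G$ for large $n$. By Lemma 1, a polynomial time algorithm with this ratio decides 3SAT. ∎

Taking $k=\lceil\log m\rceil$ gives the announced strengthening of MAX SAT ∉ **DAPX**.

**Corollary 2.** *Unless* **P** = **NP**, *for every $\epsilon>0$,* MAX SAT *is not approximable within differential ratio $m^{-1+\epsilon}$, even on clauses of size at most $\lceil\log m\rceil$. The same holds for* MIN SAT, MAX DNF *and* MIN DNF.

Part 2 also shows, assuming **P** ≠ **NP**, that for admissible $k$ the ratio $2^k/(m+2^k)$ of [8] has the optimal exponent precisely when $\alpha\ge1/2$.

### 4.4 Fixed clause size

The encoding of Section 4.2 gives weaker bounds when $k$ is constant.

**Proposition 9.** *Assume* **P** ≠ **NP**. *For fixed $k\ge5$ and any $c>0$,* MAX E$k$SAT *and* MIN E$k$SAT *are not approximable within differential ratio $(\log m)^{-c}$. For every $\epsilon\in(0,1)$ and every sufficiently large fixed $k$, they are not approximable within $2^{-(\log m)^{1-\epsilon}}$.*

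**Proof.** Consider a verifier with $N=n^{O(1)}$ equally likely tests, each reading $q=O(1)$ distinct positions, with perfect completeness and soundness $\eta\ge1/n$. By repeating tests, assume $N\ge n$. Suppose its alphabet embeds in a field of characteristic 2 and size $Q'=n^{O(1)}$, and reject the unused symbols.

Encode proofs as in Section 4.2, and let $f$ be $NQ'^{2q}$ times the acceptance probability of $\pi$. Each $Q'^2\hat A_i(a)^2$ is a sum of $Q'^2$ signed monomials of degree at most 2. Hence $f$ is a signed sum of polynomially many cubes of size at most $2q$, and we have an $(n^{O(1)},2q,1/\eta)$-gap reduction.

Proposition 1(b), applied to $\pm f$, and Lemma 1 exclude ratios above $2\eta$ for every fixed $k>2q$, on instances with $m\le n^{O(1)}$. Such verifiers exist with $q=2$ and $\eta=(\log n)^{-c-1}$ [7, Corollary 1.4], and with $q=O(1/\epsilon)$ and $\eta=2^{-(\log n)^{1-\epsilon/2}}$ ([5]; see [6, Theorem 1.5]). ∎

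## A Proof of Proposition 4

Zuckerman [16] constructs, for fixed $\rho,\eta>0$, polynomial time maps
$$\mathrm{Ext}:\{0,1\}^N\times[D]\to\{0,1\}^{\lfloor\rho N/2\rfloor},\qquad D=O(N),$$
whose output is within statistical distance $\eta$ of uniform whenever the first argument has min-entropy at least $\rho N$ and the second is uniform and independent. Take $N=sL$, $\rho=1/s$ and $\eta=2^{-\kappa-1}$, and truncate the output to $r$ bits.

We first choose tuples $I_z\in[D]^t$, for $z\in\{0,1\}^L$, such that every $S'\subseteq[D]$ of density at most $2^{-\kappa}$ contains at most $D+2$ of them. Let $c(S')$ be the number it contains. For independent uniform tuples,
$$\mathbb E\sum_{S'}2^{c(S')}\le2^D(1+2^{-L})^{2^L}<2^{D+2}.$$
Fixing the entries one at a time by conditional expectations gives the required tuples. Since $D=O(L)$, this takes time $2^{O(L)}$.

For $(z_1,\dots,z_s)\in(\{0,1\}^L)^s$, let $y_j$ be the string $z_1\cdots z_{j-1}$ padded with zeros to length $sL$. The associated tuple consists of the values $\mathrm{Ext}(y_j,d)$, for $1\le j\le s$ and $d$ running through $I_{z_j}$.

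Fix $S$. Call $y$ *bad* if $\mathrm{Ext}(y,d)\in S$ for more than a $2^{-\kappa}$ fraction of the $d\in[D]$. Fewer than $2^L$ strings are bad, since otherwise the uniform distribution on them would contradict the extractor property. If $y_j$ is not bad, at most $D+2$ values of $z_j$ put the whole $j$th block in $S$.

Count the tuples lying in $S$ according to the last index $j$ for which $y_j$ is bad. There are at most $2^L$ choices for $(z_1,\dots,z_{j-1})$, then $2^L$ for $z_j$, and $D+2$ for each later block. If no $y_j$ is bad, there are at most $(D+2)^s$ choices. For large $L$, the total is at most
$$(s+1)2^{2L}(D+2)^s\le2^{3L}.\qquad∎$$

## B Proof of Proposition 6

### B.1 The low-degree test

Degrees are total degrees unless stated otherwise. We use the following result [9, Theorem 1.5], in which $\tau\in(0,1]$ and the implied constant are absolute. Let $T:\mathbb F^\nu\to\mathbb F$, and assign to each line a polynomial of degree at most $D$ on that line. Suppose the polynomial of a random line agrees with $T$ at a random point of the line with probability at least $p$. Then some $\nu$-variate polynomial of degree at most $D$ agrees with $T$ on at least a fraction $p-O((D/Q)^\tau)$ of the points.

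Put $\beta=Q^{-\tau/8}$ and $\gamma=\tau/20$. Let $\Lambda(T,D)$ be the set of polynomials of degree at most $D$ that agree with $T$ on at least a $\beta$ fraction of the points. A point is *explained* if some member of this set agrees with $T$ there.

**Lemma 2.** *Let $Q$ be large and $1\le D\le\sqrt Q$. Then $|\Lambda(T,D)|\le2/\beta$. Moreover, for any univariate polynomials $R_{y,y'}$ of degree at most $D$, and uniform $y,y'\in\mathbb F^\nu$ and $z\in\mathbb F$,*
$$\Pr[R_{y,y'}(z)=T(y+zy')\text{ and }y+zy'\text{ is unexplained}]\le3\beta.$$

**Proof.** Distinct polynomials of degree at most $D$ agree on at most a $D/Q$ fraction of the points. The agreement sets of $\lceil2/\beta\rceil$ members would thus have a union of density at least $2-O(\beta^{-2}D/Q)>1$. This proves the first assertion.

Suppose the second fails. Discard the case $y'=0$, and keep the best parametrization of each line. The resulting line polynomials agree with $T$ at unexplained points with probability at least $2\beta$. Modify $T$ at every explained point $x$ by giving it the value $x_1^{D+1}$.

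By [9], some $P$ of degree at most $D$ agrees with the modified table on a fraction at least $2\beta-O(\beta^4)$. Explained points contribute at most $(D+1)/Q$ to this fraction. Hence $P$ agrees with the original $T$ on a set of unexplained points of density at least $\beta$. But then $P\in\Lambda(T,D)$ and those points are explained, a contradiction. ∎

### B.2 The verifier

By [10], for every $\eta>0$, 3SAT reduces to systems of three-variable linear equations over $\mathrm{GF}(2)$ whose largest satisfiable fraction is at least $1-\eta$ for satisfiable formulas and at most $0.6$ otherwise. Starting from a slightly better gap and repeating the equations almost equally often, we may assume that their number is a power of 4.

Identify the equations with the vertices of an undirected regular graph whose degree is a constant power of 2 and whose nontrivial normalized eigenvalues have absolute value at most $0.1$. A power of the Margulis graph will do [13].

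Let $\zeta$ generate $\mathbb F^*$ and put $t=2\ell+1$. Fix $H\subseteq\mathbb F$ of size $h_0=\lceil Q^{1/4}\rceil$. Identify the variables of the system with distinct points of $H^{\nu_0}$, where $2\le\nu_0=O(J^4)$. Define
$$c_0=3t,\qquad d_0=\nu_0h_0,$$
and, for $1\le j\le J$,
$$\nu_j=4,\qquad c_j=3j+7,\qquad h_j=\Big\lfloor\sqrt{(c_{j-1}+1)d_{j-1}}\Big\rfloor+1,\qquad d_j=4h_j.$$

At level $j$, the verifier holds a list of *claims* about an unknown polynomial $P$ in $\nu_j$ variables. These are linear equations in the values of $P$ at points $p_0,\dots,p_{c_j-1}$, which need not be distinct. The points and coefficients depend only on the input and the coins. Each right-hand side is a constant or a symbol read from the proof.

**Level 0.** The proof contains a single table $T_0:\mathbb F^{\nu_0}\to\mathbb F$. Draw a random walk $e_0,\dots,e_{t-1}$ on the equations, and a uniform $\rho\in\{\zeta,\zeta^2,\dots,\zeta^{Q/2}\}$. Let $p_i,p_{t+i},p_{2t+i}$ be the variables of $e_i$, and $b_i$ its right-hand side. The only claim is
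$$\sum_{i=0}^{t-1}\rho^i\big(P(p_i)+P(p_{t+i})+P(p_{2t+i})\big)=\sum_{i=0}^{t-1}\rho^ib_i.\tag{2}$$

**From level $j$ to level $j+1$**, for $0\le j<J$:

1. Let $C(X)$ be the curve of degree less than $c_j$ with $C(\zeta^i)=p_i$ for $0\le i<c_j$, and let $Z(X)=\prod_{i<c_j}(X-\zeta^i)$. Draw uniform $y,y'\in\mathbb F^{\nu_j}$ and put
$$\Gamma(X,Y)=C(X)+Z(X)(y+Yy').$$
This map has degree at most $c_j+1$, and $\Gamma(\zeta^i,0)=p_i$.

2. The proof contains a table $T_{j+1}:\mathbb F^4\to\mathbb F$ for each outcome of the coins drawn so far. If $j+1=J$, it contains instead the coefficients of a four-variable polynomial of individual degrees less than $h_J$.

3. Form claims about a bivariate polynomial $R$. The *old* claims are those of level $j$, with $P(p_i)$ replaced by $R(\zeta^i,0)$. The three *new* claims are $R(u)=T_j(\Gamma(u))$, for three fresh independent uniform points $u\in\mathbb F^2$.

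4. For a four-variable polynomial $P'$, put $U(X,Y)=P'(X,X^h,Y,Y^h)$, where $h=h_{j+1}$, and
$$\Phi_j(P')=\begin{cases}\rho\,U(\zeta X,Y)-U(X,Y)&\text{if }j=0,\\U(X,Y)&\text{if }j\ge1.\end{cases}$$
Substituting $R=\Phi_j(P')$ in the old and new claims gives the claims of level $j+1$.

**Level $J$.** The verifier reads all coefficients of the last polynomial and accepts if it satisfies the claims.

We check the number of points in the claims. For $j=0$, the left-hand side of (2) telescopes to
$$\sum_{a=0}^2\Big(\rho^tU(\zeta^{(a+1)t},0)-U(\zeta^{at},0)\Big),$$
which involves four points. The new claims involve six more, so $c_1=10$ is correct. Every later step adds three points.

### B.3 Size and completeness

Put $K=64(c_J+1)=O(J)$. For $1\le j<J$ we have $d_{j+1}\le\sqrt{Kd_j}$, so by induction $d_j\le Kd_1^{2^{1-j}}$. Also $d_1^2\le64(c_0+1)d_0=Q^{1/4+o(1)}$. In particular $d_1\le n$, and hence $d_J\le4K$.

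The verifier therefore reads at most $3J+h_J^4=O(J^4)$ symbols and checks $3J+1$ affine equations. It uses $O(\log n+\nu_0\ell+J\ell)=O(\log n)$ coins.

Suppose the formula is satisfiable, and take an assignment satisfying a set $S$ of equations of density at least $1-\eta$. Let $T_0$ be the table of a polynomial $P_0$ of degree at most $d_0$ that interpolates this assignment.

Given $P_j$ of degree at most $d_j$, the polynomial $P_j\circ\Gamma$ has degree less than $h_{j+1}^2$. It equals $\Phi_j(P_{j+1})$ for some $P_{j+1}$ of individual degrees less than $h_{j+1}$. For $j\ge1$, this follows by writing exponents in base $h_{j+1}$. For $j=0$ we also use that $U\mapsto\rho U(\zeta X,Y)-U(X,Y)$ multiplies $X^aY^b$ by $\rho\zeta^a-1$, which is nonzero for $0\le a<Q/2-1$. Put $P_{j+1}$ in the proof.

This proof satisfies all new claims, so it is accepted whenever the walk stays in $S$. Let $W$ be the transition matrix of the graph with the rows and columns outside $S$ set to zero. Since $W$ is symmetric and $t-1$ is even, Jensen's inequality bounds the probability of staying in $S$ by
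$$\langle\mathbf1,W^{t-1}\mathbf1\rangle\ge\langle\mathbf1,W\mathbf1\rangle^{t-1}\ge(1-2\eta)^{2\ell},$$
where inner products use the uniform measure. For small enough $\eta=\eta(\epsilon)$, this is at least $\lambda^\epsilon$.

### B.4 Soundness

Put $D_J=d_J$ and $D_j=h_{j+1}D_{j+1}$ for $j<J$. Then $\Phi_j$ maps polynomials of degree at most $D_{j+1}$ to polynomials of degree at most $D_j$, and
$$D_j\le D_0\le4K^{J+1}d_1^2\le\sqrt Q.$$

Fix an unsatisfiable formula and a proof. For $j<J$, let $\Lambda_j=\Lambda(T_j,D_j)$, where $T_j$ is the table selected by the coins. Let $\Lambda_J$ consist of the last polynomial alone. Call level $j$ *refuted* if no member of $\Lambda_j$ satisfies all its claims. The verifier rejects if level $J$ is refuted.

**Level 0.** The set $\Lambda_0$ does not depend on the coins. The values of any $P\in\Lambda_0$ satisfy, over $\mathbb F$, at most a $0.6$ fraction of the equations. Indeed, a $\mathrm{GF}(2)$-linear map $\mathbb F\to\mathrm{GF}(2)$ fixing 1 turns these values into a Boolean assignment and preserves every satisfied equation.

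By the expander walk bound [13], all of $e_0,\dots,e_{t-1}$ are satisfied with probability at most $0.7^{t-1}\le1/Q$. If one is not, (2) holds for fewer than $t$ values of $\rho$. Level 0 is thus refuted except with probability at most $(2/\beta)(2t+1)/Q\le\sqrt\beta$.

**Induction step.** Fix the coins drawn before $y,y'$ in the step from $j$ to $j+1$, and suppose level $j$ is refuted. For each $y,y'$, consider the polynomials $R$ of degree at most $D_j$ that satisfy the old claims. Choose one with the largest agreement with $T_j\circ\Gamma$, and call this agreement $a(y,y')$. If there is no such polynomial, put $a=0$.

To bound $\mathbb E\,a$, split the points $u=(X,Y)$ of agreement into three classes.

- Points with $Z(X)=0$ contribute at most $c_j/Q$.
- If $\Gamma(u)$ is explained, then $R(u)=P(\Gamma(u))$ for some $P\in\Lambda_j$. We have $R\ne P\circ\Gamma$, because $P$ violates a claim of level $j$. These points contribute at most $(2/\beta)(c_j+1)D_j/Q$.
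- For fixed $X$ with $Z(X)\ne0$, the pair $(C(X)+Z(X)y,\ Z(X)y')$ is a bijective image of $(y,y')$. Thus $Y\mapsto\Gamma(X,Y)$ is a uniform parametrized line. By Lemma 2, the remaining points contribute at most $3\beta$ on average.

Hence $\mathbb E\,a\le4\beta$, and $a\le\sqrt\beta$ except with probability $4\sqrt\beta$.

Fix $y,y'$ with $a\le\sqrt\beta$. This determines $\Lambda_{j+1}$ before the three new points are drawn. For $P'\in\Lambda_{j+1}$, either $\Phi_j(P')$ violates an old claim, or it satisfies the three new claims with probability at most $\beta^{3/2}$. A union bound over $\Lambda_{j+1}$ gives at most $2\sqrt\beta$. So level $j+1$ is refuted except with probability $6\sqrt\beta$.

In all, the acceptance probability is at most $(6J+1)Q^{-\tau/16}\le\lambda$. ∎

## C Proof of Proposition 8

We may assume that $\epsilon<1/4$ and that $\epsilon$ and $b$ are rational. It suffices to obtain $G\ge n^{(1/2-2\epsilon)b}$. Take the monomials $g_u$ of Proposition 7. Put $s=\lceil2/\epsilon\rceil$ and $V=(\{0,1\}^r)^s$, a group under bitwise addition.

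By [1], we can construct a multiset $\mathcal A\subseteq V$, of size between $\lambda^{-2}$ and $(2sr/\lambda)^2$, on which every nontrivial character has mean at most $\lambda$ in absolute value. Let $t$ be the largest multiple of $s$ with $\lambda^{-4t}\le n^{(1-\epsilon)b}$. Then $t=\Theta(J^4)$ and $\lambda^{-4t}=n^{(1-\epsilon)b-o(1)}$.

Consider all walks $u^1,\dots,u^t$ in $V$ with arbitrary starting point and increments in $\mathcal A$. Their number $N=2^{sr}|\mathcal A|^{t-1}$ satisfies
$$\lambda^{-t}\le N\le2^{sr}\lambda^{-2t}n^{o(1)}.$$
At time $i$ we use only the $i$th of the $s$ coordinates, with indices taken modulo $s$. Define
$$F(x)=\sum_{\text{walks}}\ \prod_{i=1}^tg_{u^i_i}(x),\qquad f=F^2\ge0.$$
Then $f$ is a sum of $N^2$ signed monomials of degree $w=O(J^8)$. Each is a signed sum of at most $2^w=n^{o(1)}$ cubes of size at most $w$. Since $r=O(\log n)$ independently of $b$, there are at most $n^b$ cubes when $b$ is large enough.

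Fix $x$ and put $\mu=\mathbb E_ug_u(x)$. On functions on $V$, with the uniform measure, let $\Pi_i$ be multiplication by $u\mapsto g_{u_i}(x)$; it is an isometry. Let $H$ be the transition operator of the walk. Write $H=P+E$, where $P$ is the projection on the constants. Then $\|E\|\le\lambda$, and
$$F(x)/N=\langle\mathbf1,\Pi_1H\Pi_2H\cdots\Pi_tH\,\mathbf1\rangle.$$

**Unsatisfiable case.** Here $0\le\mu\le\lambda$. The following estimate is the argument of [15], without its outer graph. For $1\le i<j\le s$,
$$P\,\Pi_{i+1}H\Pi_{i+2}\cdots H\Pi_j\,P=\mu^{j-i}P.\tag{3}$$
Indeed, once the increments are fixed, the $j-i$ factors read translates of distinct coordinates of a uniform starting point, and these are independent and uniform.

In $\Pi_1H\cdots\Pi_sH$, expand each $H$ as $P+E$. Group the terms by the first and last positions $i\le j$ at which $P$ occurs. By (3), each group has norm at most $\lambda^{i-1}\mu^{j-i}\lambda^{s-j}\le\lambda^{s-1}$. The term without $P$ has norm at most $\lambda^s$. The product thus has norm at most $s^2\lambda^{s-1}\le\lambda^{s-2}$. Applying this to the $t/s$ blocks gives
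$$f(x)\le B:=N^2\lambda^{2t(1-2/s)}.$$
We have $B\ge1$ because $N\ge\lambda^{-t}$.

**Satisfiable case.** Choose $x$ with $\mu\ge\lambda^\epsilon$. For large $n$ we have $\lambda\le\mu^2/8$. Suppose a function $\phi$ has mean $a>0$ and $\|\phi\|\le4a/\mu$. Then $\Pi_iH\phi=a\Pi_i\mathbf1+\Pi_iE\phi$ has mean
$$a'\ge a\mu-4a\lambda/\mu\ge a\mu/2,$$
and norm at most $a+4a\lambda/\mu\le2a\le4a'/\mu$. Starting from $\phi=\mathbf1$, induction gives
$$F(x)/N\ge(\mu/2)^t\ge\lambda^{2\epsilon t}.$$
Therefore, for large $n$,
$$\frac{\max f}{B}\ge\lambda^{-2t(1-3\epsilon)}=n^{(1-3\epsilon)(1-\epsilon)b/2-o(1)}\ge n^{(1/2-2\epsilon)b}.\qquad∎$$
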